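\documentclass[onecolumn, a4paper]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\def\fR{{\mathfrak R}}
\def\fI{{\mathfrak I}}
\def\IA{{\mathbb A}}
\def\IE{{\mathbb E}}
\def\IF{{\mathbb F}}
\def\IZ{{\mathbb Z}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bC{{\mathbf C}}
\def\bM{{\mathbf M}}
\def\bP{{\mathbf P}}
\def\bV{{\mathbf V}}
\def\bZ{{\mathbf Z}}
\def\Hb{{\bar H}}
\def\Unif{\mathrm{Unif}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Computing Markovian Ring Sums from\\ Field Sums of Block Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Skoglund showed that, for computing a sum over a finite ring, linear coding over the ring can beat linear coding over every finite field. Their comparison maps source symbols into the field one at a time. We ask whether the advantage survives when each of $s$ sources may map long blocks into the field in an arbitrary way, the decoder still being given only the field sum. The ring sum is taken to be stationary and ergodic, for instance an irreducible Markov chain, and the sources are uniformly random subject to this sum.

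Suppose that the sum is not determined, in the sense of entropy rate, by its reduction modulo a single prime. Then the least rate over all finite fields is $\frac{\kappa}{2}\log s+O(1)$ with an explicit $\kappa>0$, and the least rate in any fixed characteristic is $\Theta(s)$. The rate of ring-linear coding does not depend on $s$. For Markov sums over $\IZ_m$, the best field therefore loses a factor asymptotic to $\frac12\log_m s$. We also find the least rate, up to an additive constant, when several fields are used together. Over $\IZ_4$ it remains unbounded. The logarithmic converse combines the polynomial Freiman--Ruzsa theorem with a dimension-free bound on entropies of sums, which we prove using conference matrices.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the following problem of recovering a sum in one algebraic structure from a sum in another.

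\begin{problem}[Computing a Ring Sum from a Field Sum]\label{prb}
Let $\fR$ be a finite ring with $1\ne0$. Let $\{Z^{(i)}\}$ be a stationary ergodic process on $\fR$, for example an irreducible Markov chain started from its invariant distribution, and put $\bZ=[Z^{(1)},\dots,Z^{(n)}]$. There are $s\ge2$ sources. The blocks $X_1,\dots,X_{s-1}$ are uniform on $\fR^n$ and independent of each other and of $\bZ$, and
\begin{align}\label{eq:sources}
X_s=\bZ-X_1-\dots-X_{s-1}.
\end{align}
An \emph{additive code} over a finite abelian group $\IA$ consists of arbitrary maps $k_t:\fR^n\to\IA$ and $h:\IA\to\fR^n$. Its rate is $\frac1n\log|\IA|$ and its error probability is
\[
\Pr\Big\{h\Big(\sum_{t=1}^s k_t(X_t)\Big)\ne\bZ\Big\}.
\]
A number $R$ is \emph{achievable} over a class of groups if there are codes over groups of that class with $n\to\infty$, error probability tending to $0$, and upper limit of rates at most $R$. What are the infima $\rho_{s,p}$, $\rho_s$ and $\rho_s^\times$ of the rates achievable over, respectively, finite fields of characteristic $p$, all finite fields, and finite products of finite fields?
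\end{problem}

The problem comes from the work of Huang and Skoglund \cite{HS}, which extends the method of K\"orner and Marton \cite{KM}. They present a function as $h(\sum_tk_t(x_t))$ over a ring, apply the same linear encoder at every source, and decode from the sum of the messages. If $\{Z^{(i)}\}$ is an irreducible Markov chain, this achieves over $\fR$ a rate $R_0$ that depends on the chain but not on $s$ \cite[Theorem V.2]{HS}. They also exhibit a sum over $\IZ_4$ for which every presentation over a field is worse \cite[Proposition VI.2]{HS}. The rates in that example are about $0.44$ bits over $\IZ_4$ and $0.46$ bits over $\IZ_5$.

Those presentations act on single symbols, and losses of this kind often disappear once long blocks are allowed. Problem \ref{prb} tests whether this one does. Since $\IF^l$ is the additive group of a field, any presentation of any block length over $\IF$, followed by a linear encoder, is an additive code over a field. The field may change with $n$, and the presentation only has to be correct with high probability. We do keep the requirement that the decoder uses only the sum. Without it the maps $k_t$ could be the encoders of any code at all, and the field would play no role.

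The answer is expressed by constants $\lambda_u$ and $\kappa_u$ given in Definition \ref{def:const}. Here $\lambda_p$ is the entropy rate left in the sum when it is known modulo $p$. If $\lambda_p=0$ for some prime $p$, then fields lose nothing. Otherwise we prove that
\begin{align}\label{eq:main}
\rho_s=\frac{\kappa_1}{2}\log s+O(1)\qquad\text{and}\qquad\rho_{s,p}=\Theta(s)\ \text{ for each prime }p.
\end{align}
For Markov sums over $\IZ_m$ the first formula reads $\rho_s=\frac{R_0}{2}\log_ms+O(1)$. For every ring and every stationary ergodic sum we also prove $\rho_s^\times=\frac{\kappa_{m_0}}{2}\log s+O(1)$, where $m_0$ is the product of the primes dividing the characteristic of $\fR$. Finally, if that characteristic is not prime and the sum is a Markov chain with positive transition probabilities, then $\rho_s$ exceeds the entropy rate for every $s\ge2$.

Earlier work on rings and groups in this setting includes \cite{KP,HSP}, which give achievable rates, and \cite{AFKZ,CZ}, which compare linear network codes over different rings. The characteristic of the alphabet is known to matter in specially built networks \cite{DFZ,RD}, and our bound for fixed $p$ uses the same cancellation of $p$ equal terms. For two users, \cite{KND} shows that most functions gain nothing from the operation performed by the channel. A $\frac12\log s$ overhead appears in \cite{Az} for recovering exact integer sums from one modular symbol per user. We know of no earlier converse of the form \eqref{eq:main} for arbitrary block encoders.

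The logarithmic converse has two ingredients. The first is that any code for many sources contains an approximate group code (Lemma \ref{lma:hidden}). Hosseini, Lovett and Yaroslavtsev \cite{HLY} prove a result of this type for sources of the form \eqref{eq:sources} when $s$ is at least proportional to $n$. Here $s$ is fixed while $n\to\infty$, and we use the theorem of Gowers, Green, Manners and Tao \cite{GGMT}.

The second ingredient is a lower bound on the entropy of a sum (Theorem \ref{thm:growth}). The discrete entropy power inequalities of \cite{Tao,Wang} gain half a bit per doubling, whereas we need half a bit in each of about $\kappa_1n$ dimensions. The multidimensional version in \cite{EGK} assumes regularity and a fixed dimension. Closest to our bound is that of Green, Manners and Tao \cite[Section 7]{GMT}, who control the entropy modulo $2$ of a lattice vector by a multiple of its entropic doubling. We follow their idea of reducing modulo a prime, and obtain the sharp coefficient $\frac12$ for long sums and for every prime.

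\section{Preliminaries}

\subsection{Notation}

Logarithms are to base $2$, random variables take finitely many values, and $[N]=\{1,\dots,N\}$. For group-valued $Y_1,\dots,Y_N$ and $J\subseteq[N]$, the symbol $Y_J$ always denotes the \emph{sum} $\sum_{t\in J}Y_t$. We write $\IE_j$ for the average over all $J\subseteq[N]$ with $|J|=j$. For a subgroup $\Gamma$, the coset $Y+\Gamma$ is regarded as a random variable. The \emph{rank} of a finite abelian group $Q$ is its least number of generators. It equals the maximum, over primes $q$, of the dimension of $Q/qQ$ over $\IZ_q$.

\subsection{Rings, Ideals and Entropy Rates}

Let $m$ be the characteristic of $\fR$, let $m_0$ be the product of the primes dividing $m$, and let $\Hb$ be the entropy rate of $\{Z^{(i)}\}$.

\begin{definition}\label{def:const}
For an ideal $\fI$ of $\fR$, let $\lambda(\fI)=\lim_{n\to\infty}\frac1nH(\bZ\mid\bZ+\fI^n)$. For positive integers $u$ and $e$, let $\fI_{u,e}=\{x\in u\fR: ex=0\}$, and put
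\[
\lambda_u=\lambda(u\fR),\qquad \kappa_u=\max_{e\mid m,\ e>1}\frac{\lambda(\fI_{u,e})}{\log e}.
\]
\end{definition}

The limit exists because it is a difference of two entropy rates. We have $\lambda_1=\Hb$ and $\lambda_u/\log m\le\kappa_u\le\lambda_u$.

\subsection{Entropies of Sums}

If $(Y_t,V_t)$, $t\in[N]$, are independent pairs of group-valued variables, then
\begin{align}\label{eq:mono}
H(Y_J\mid V_J)\le H(Y_E\mid V_E)\qquad\text{for }J\subseteq E.
\end{align}
To see this, condition the right side on the pairs indexed by $E\setminus J$. For independent $X,Y,V$ we have the Kaimanovich--Vershik inequality \cite{KV}
\begin{align}\label{eq:KV}
H(X+Y+V)-H(X+Y)\le H(X+V)-H(X).
\end{align}
The \emph{Ruzsa distance} is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. It is nonnegative and symmetric and obeys the triangle inequality \cite{Tao}.

\begin{theorem}[Theorem 1.3 and inequality (1.2) of \cite{GGMT}]\label{thm:PFR}
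There is an absolute constant $C_0$ such that the following hold for independent $X,Y$ in an abelian group $G$.
\begin{enumerate}
\item If $mG=0$, there is a finite subgroup $\Gamma$ with $d[Y;\Unif(\Gamma)]\le C_0m^3d[X;Y]$.
\item For every integer $a\ge1$, $H(X-aY)-H(X)\le C_0(1+\log a)\,d[X;Y]$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lma:dilate}
Let $Y_1,\dots,Y_N$ be independent variables in an abelian group, and let $y(j)=\IE_jH(Y_J)$. Let $K,J$ be uniformly random disjoint subsets of $[N]$ of sizes $k,j$, and let $1\le u\le j$. Then
\[
\IE\big[H(uY_K+Y_J)-H(Y_J)\big]\le\frac{uk}{\lfloor j/u\rfloor}\,y(j).
\]
\end{lemma}

\begin{IEEEproof}
Put $i=\lfloor j/u\rfloor$ and choose disjoint $i$-subsets $J_1,\dots,J_u$ of $J$ uniformly at random. The variable $uY_K+Y_J$ is obtained by summing the $u$ variables $Y_K+Y_{J_l}$ and adding an independent term. Hence
\[
H(uY_K+Y_J)-H(Y_J)=I(Y_K;uY_K+Y_J)\le I\big(Y_K;(Y_K+Y_{J_l})_{l\le u}\big)\le\sum_{l=1}^u\big[H(Y_{K\cup J_l})-H(Y_{J_l})\big].
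\]
The right side has average $u[y(i+k)-y(i)]$. By \eqref{eq:mono} and \eqref{eq:KV}, $y$ is nondecreasing and concave, and $y(0)=0$. So $y(i+k)-y(i)\le ky(i)/i\le ky(j)/i$.
\end{IEEEproof}

\section{Reflections, Conference Matrices and Growth of Entropy}\label{sec:growth}

Let $X,Y\in\IZ^r$ be independent and uniform modulo $2$. Then $X+Y$ and $X-Y$ together determine $X$ and $Y$, and they have $r$ bits in common. Therefore
\[
H(X+Y)+H(X-Y)\ge H(X)+H(Y)+r.
\]
This is the gain we want, but it involves a minus sign and only the prime $2$. We remove the sign by conditioning on the sum of two independent copies, a device used in \cite{GN,GGMT}. Odd primes are handled by Paley's matrices.

In this section $G$ is a finite abelian group, $\Lambda=\log|G|$, $\IA$ is any abelian group, and $u\ge1$ is an integer. The pairs $T_t=(W_t,X_t)\in\IA\times G$, $t\in[N]$, are independent, and each $X_t$ is uniform on $G$. Let $(T_t')$ be an independent copy of the family, and put $C_t=T_t+T_t'$. A bar denotes reduction modulo $u(\IA\times G)$. For a single field the case $u=1$, in which barred variables are constant, is all that is needed. Define
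\[
a(j)=\IE_jH(T_J),\qquad b(j)=\IE_jH(T_J\mid C_J),\qquad \theta(j)=\frac{10u^2a(j)}{\sqrt j}.
\]

The first lemma bounds what the conditioning reveals about $X_J$.

\begin{lemma}\label{lma:uniform}
If $u\le j\le N/2$, then $\IE_jH(X_J\mid\bar T_J,C_J)\ge\log|uG|-\theta(j)$.
\end{lemma}

\begin{IEEEproof}
Let $|K|=k\ge1$. The $k$ variables $X_K-X_t+X_t'$, $t\in K$, are independent. Exchanging $T_t$ and $T_t'$ shows that each has mutual information $I(X_K;C_K)$ with $C_K$. Thus $kI(X_K;C_K)\le H(C_K)\le2H(T_K)$, and so
\begin{align}\label{eq:swap}
H(uX_K\mid C_K)\ge\log|uG|-2H(T_K)/k.
\end{align}
Put $Y_t=(\bar T_t,C_t,X_t)$, so that $uY_K=(0,uC_K,uX_K)$. For $J$ disjoint from $K$,
\[
H(uY_K+Y_J)\ge H(uY_K+Y_J\mid C_K)\ge H(\bar T_J,C_J)+H(uX_K\mid C_K).
\]
Also $H(Y_J)=H(\bar T_J,C_J)+H(X_J\mid\bar T_J,C_J)$ and $H(Y_J)\le2H(T_J)$. Lemma \ref{lma:dilate} and \eqref{eq:swap} now give
\[
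\log|uG|-\IE_jH(X_J\mid\bar T_J,C_J)\le\frac{2a(k)}{k}+\frac{2uk\,a(j)}{\lfloor j/u\rfloor}.
\]
Take $k=\lceil\sqrt j\,\rceil\le\min\{j,2\sqrt j\}$ and use $\lfloor j/u\rfloor\ge j/(2u)$. The right side is then at most $(2+8u^2)a(j)/\sqrt j$.
\end{IEEEproof}

\begin{lemma}\label{lma:step}
Let $q$ be a prime such that $u\IA$ has no element of order $q$. Let $\psi$ be a homomorphism defined on $G$ with $\psi(uG)\cong\IZ_q^r$. If $u\le j$ and $2qj\le N$, then
\begin{align}\label{eq:step}
b(qj)-b(j)\ge\frac r2\log q-\IE_{qj}H(\psi(X_J)\mid W_J)-\theta(qj).
\end{align}
\end{lemma}

\begin{IEEEproof}
We have
\[
H(T_J\mid C_J)=H(\bar T_J\mid C_J)+H(W_J\mid\bar T_J,C_J)+H(X_J\mid W_J,\bar T_J,C_J).
\]
The first and third terms are nondecreasing in $J$ by \eqref{eq:mono}. It is therefore enough to prove \eqref{eq:step} with $\beta(j)=\IE_jH(W_J\mid\bar T_J,C_J)$ in place of $b(j)$.

There is an $\ell\times\ell$ matrix $\bM$ with $\ell\le q+1$ and entries in $\{0,\pm1\}$ such that $\bM\bM^{\mathsf T}=\bM^{\mathsf T}\bM=q\mathbf I$. For $q=2$ take the rows $(1,1)$ and $(1,-1)$. For odd $q$ take the conference matrix of order $q+1$ \cite{Paley}. Each row has $q$ nonzero entries. Modulo $q$ the row space is orthogonal to itself, so $\bM$ has rank at most $\ell/2$ over $\IZ_q$.

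Fix disjoint $j$-sets $J_1,\dots,J_\ell$. Put
\[
R_i=\sum_lM_{il}T_{J_l},\qquad A_i=\sum_lM_{il}W_{J_l},\qquad B_i=\sum_lM_{il}\psi(X_{J_l}),
\]
and write $\bA=(A_i)$, $\bB=(B_i)$, $\bC=(C_{J_l})$ and $\bV=(\bar T_{J_l})$. From $\bA$ we obtain $qW_{J_l}$, and from $\bV$ we obtain $W_{J_l}+u\IA$. By the assumption on $u\IA$, these determine $W_{J_l}$. Given $\bV$, the vector $\bB$ lies in a known coset of $\bM\,\psi(uG)^\ell$, which has at most $q^{r\ell/2}$ elements. Since $\bar R_i$ is a function of $\bV$, it follows that
\begin{align}\label{eq:rows}
\sum_lH(W_{J_l}\mid\bar T_{J_l},C_{J_l})=H(\bA\mid\bV,\bC)\le\frac{\ell r}{2}\log q+\sum_iH(A_i\mid B_i,\bar R_i,\bC).
\end{align}

Fix $i$, and let $E$ be the union of the $q$ sets $J_l$ with $M_{il}\ne0$. Then
\[
R_i+\sum_{l:M_{il}=-1}C_{J_l}=\sum_{l:M_{il}=1}T_{J_l}+\sum_{l:M_{il}=-1}T'_{J_l}.
\]
The right side has the same joint law with $\bC$ as $T_E$ has. Since $C_E$ is a function of $\bC$,
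\begin{align*}
H(A_i\mid B_i,\bar R_i,\bC)&\le H(W_E\mid\psi(X_E),\bar T_E,C_E)\\
&\le H(W_E\mid\bar T_E,C_E)+H(\psi(X_E)\mid W_E)-H(\psi(X_E)\mid\bar T_E,C_E).
\end{align*}
Given $\bar T_E$ and $\psi(X_E)$, the variable $X_E$ has at most $|uG|/q^r$ possible values. By Lemma \ref{lma:uniform}, the last entropy above therefore has average at least $r\log q-\theta(qj)$ over all $qj$-sets $E$. Averaging \eqref{eq:rows} over $J_1,\dots,J_\ell$ and dividing by $\ell$ gives
\[
\beta(j)\le\frac r2\log q+\beta(qj)+\IE_{qj}H(\psi(X_J)\mid W_J)-r\log q+\theta(qj),
\]
which is the claim.
\end{IEEEproof}

The errors $\theta(j)$ are large only when the entropy is already large. A suitable starting scale therefore absorbs them.

\begin{theorem}\label{thm:growth}
Let $N\ge j_*=(500u^2)^2$. There is an integer $j_0\in[j_*,N]$ with the following property. Let $L\ge0$. For $1\le i\le L$, let $q_i$ be a prime such that $u\IA$ has no element of order $q_i$, let $j_i=q_ij_{i-1}\le N/2$, and let $\psi_i$ be a homomorphism on $G$ with $\psi_i(uG)\cong\IZ_{q_i}^{r_i}$. Then
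\[
H(W_{[N]})\ge\frac\Lambda2\log\frac{j_0}{128j_*}+\sum_{i=1}^L\Big[\frac{r_i}{2}\log q_i-\IE_{j_i}H(\psi_i(X_J)\mid W_J)\Big].
\]
\end{theorem}

\begin{IEEEproof}
Let $j_0$ maximize $a(j)/j^{1/4}$ over $j_*\le j\le N$, and let $\Sigma$ be the sum in the statement. We claim that $a(N)\ge\frac12a(j_0)+\Sigma$. This is clear if $L=0$, so let $L\ge1$.

For disjoint $J,K$, inequality \eqref{eq:KV} gives
\[
H(C_J)\le H(T_K+T_J+T_J')\le2H(T_{J\cup K})-H(T_K).
\]
Since $H(T_J\mid C_J)=2H(T_J)-H(C_J)$, we obtain
\[
b(j_0)\ge3a(j_0)-2a(2j_0)\ge(3-2^{5/4})a(j_0)\ge0.62\,a(j_0).
\]
The choice of $j_0$ also gives
\[
\sum_{i=1}^L\theta(j_i)\le\frac{10u^2a(j_0)}{\sqrt{j_0}}\sum_{i\ge1}2^{-i/4}\le0.11\,a(j_0).
\]
As $a(N)\ge b(j_L)$, the claim follows by summing \eqref{eq:step} along $j_0,\dots,j_L$.

Finally, $a(j_*)\ge\Lambda$ and $x^{1/4}\ge\log x-5$ for all $x>0$. So $a(j_0)\ge\Lambda(j_0/j_*)^{1/4}\ge\Lambda[\log(j_0/j_*)-5]$. The theorem follows from $H(W_{[N]})\ge a(N)-\Lambda$.
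\end{IEEEproof}

\begin{corollary}\label{crl:lattice}
Let $W_1,\dots,W_N\in\IZ^r$ be independent and finitely supported, and let each be uniform modulo a prime $q$. Then
\[
H(W_1+\dots+W_N)\ge\frac r2\log N-14\,r\log q.
\]
\end{corollary}

\begin{IEEEproof}
The bound is trivial for $N<500^2$. Otherwise take $u=1$, $G=\IZ_q^r$ and $X_t=W_t\bmod q$. Let every $q_i$ be $q$, let every $\psi_i$ be the identity, and let $L$ be as large as possible. Then $j_L>N/(2q)$ and the conditional entropies vanish. It remains to note that $\log(128j_*)<25$.
\end{IEEEproof}

\begin{remark}
Vectors uniform on $\{0,\dots,q-1\}^r$ show that the coefficient $\frac12$ is best possible.
\end{remark}

\section{Achievability Theorems}

From now on $G=\fR^n$, regarded as an additive group. The results of this section use only the law of $\bZ$, so they hold for any sources with this sum. The first is the usual random homomorphism argument, as in \cite{HS,KP}, with side information.

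\begin{lemma}\label{lma:hash}
Let $u\ge1$ and $\kappa>\kappa_u$. There are homomorphisms $\phi:G\to\IZ_m^{\lceil\kappa n\rceil}$ such that $\bZ$ can be recovered from $\phi(\bZ)$ and $\bZ+uG$ with error probability tending to $0$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:hash}.
\end{IEEEproof}

For $u=1$ and prime $m$, the lemma is the classical fact that linear codes over a field compress down to the entropy rate. Note also that a source can convey a private message in an additive code, by using coordinates in which all other sources put zero.

\begin{theorem}\label{thm:ach0}
If $\lambda_p=0$ for a prime $p$, then $\rho_{s,p}\le\Hb$ for every $s$.
\end{theorem}

\begin{IEEEproof}
The group $G/pG$ is a vector space over $\IZ_p$, so a common linear encoder delivers $\bZ+pG$ at any rate above $\Hb$. Since $\kappa_p=0$, Lemma \ref{lma:hash} applies with $u=p$ and any $\kappa>0$. Each source sends $\phi(X_t)$ privately, at total rate $s\kappa\log m$. Let $\kappa\to0$.
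\end{IEEEproof}

\begin{theorem}\label{thm:ach}
Let $u\ge1$, and let $p\ge2m\sqrt{s\ln s}$ be prime. The rate $\frac{\kappa_u}{2}\log s+C$ is achievable over products of $G/uG$ with a field of characteristic $p$, where $C$ depends only on $\fR$.
\end{theorem}

\begin{IEEEproof}
Take $\phi$ from Lemma \ref{lma:hash} with $\kappa=\kappa_u+1/s$, and put $l=\lceil\kappa n\rceil$. In the factor $G/uG$, source $t$ sends $X_t+uG$. This delivers $\bZ+uG$ at rate at most $\log|\fR|$. It remains to deliver $\phi(\bZ)$.

Let $D_1,\dots,D_s$ be independent uniform elements of $\IZ_m^l$, independent of the sources and known to all parties. Put $Y_t=\phi(X_t)+D_t$. Regard $Y_t$ as a vector in $\{0,\dots,m-1\}^l$, and let $S=\sum_tY_t$ be the integer sum. Its coordinates are i.i.d.\ with mean $\mu=s(m-1)/2$ and variance $s(m^2-1)/12$. By the maximum entropy bound for integer variables \cite{CT}, each has entropy less than $\frac12\log s+\log m+1$. A common linear encoder over $\IZ_p$ therefore delivers $S\bmod p$ using at most $l(\frac12\log s+\log m+1)$ bits.

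Let $\hat S$ be the lift of $S\bmod p$ whose coordinates are nearest to $\mu$. By Hoeffding's inequality, a coordinate of $\hat S$ differs from that of $S$ with probability at most $2\exp(-p^2/(2sm^2))\le2s^{-2}$. Thus $F=S-\hat S\bmod m$ is an i.i.d.\ sequence with entropy $O(1/s)$ per symbol. By Lemma \ref{lma:hash} for the ring $\IZ_m$, it can be recovered from a homomorphic image $\phi'(F)$ of $O(l/s)$ bits. Each source sends $\phi'(Y_t)$ privately, at a total cost of $O(l)$ bits.

The decoder computes $\phi'(F)=\sum_t\phi'(Y_t)-\phi'(\hat S)$, then $F$, then $S\bmod m$. Subtracting $\sum_tD_t$ gives $\phi(\bZ)$. The error probability tends to $0$ on average over the $D_t$, and hence for some fixed values of them.
\end{IEEEproof}

\section{Converse Theorems}

Fix an additive code for the sources \eqref{eq:sources}. Put $N=s-1$, $W_t=k_t(X_t)$, $U=\sum_{t=1}^sW_t$ and $\epsilon=H(\bZ\mid U)$. By Fano's inequality, $\epsilon=o(n)$ along any sequence of codes with vanishing error. The pairs $T_t=(W_t,X_t)$, $t\in[N]$, satisfy the assumptions of Section \ref{sec:growth} with $\Lambda=n\log|\fR|$.

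\begin{lemma}\label{lma:coset}
For every $J\subseteq[N]$ and every subgroup $\Gamma$ of $G$,
\[
H(\bZ\mid\bZ+\Gamma)\le\epsilon+\log|\Gamma|-H(X_J\mid W_J,X_J+\Gamma).
\]
\end{lemma}

\begin{IEEEproof}
Let $B=\bZ-X_J$. Given $\bZ$ and the sources in $J$, the remaining sources are uniform among the tuples with sum $B$. They therefore carry no further information on $\bZ$ once $B$ and $W_J$ are known. Together with $W_J$ they determine $U$, so $H(\bZ\mid B,W_J)\le\epsilon$.

Put $D=(\bZ+\Gamma,W_J,X_J+\Gamma)$. As $\bZ$ is independent of $T_J$,
\[
H(\bZ\mid\bZ+\Gamma)=H(\bZ\mid D)=H(\bZ\mid B,D)+H(B\mid D)-H(B\mid\bZ,D).
\]
The first term is at most $\epsilon$. The second is at most $\log|\Gamma|$, since $D$ determines $B+\Gamma$. The last entropy equals $H(X_J\mid W_J,X_J+\Gamma)$.
\end{IEEEproof}

\begin{theorem}\label{thm:linear}
For every prime $p$,
\[
\rho_{s,p}\ge\frac{\lambda_p}{p}\Big\lfloor\frac{s-2}{p}\Big\rfloor-\log|\fR|.
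\]
\end{theorem}

\begin{IEEEproof}
Assume $s-2\ge p$, since otherwise there is nothing to prove. If $p\IA=0$, then $pT_t=(0,pX_t)$, and $pX_t$ is uniform on $pG$. For $t\in[N]\setminus J$, Lemma \ref{lma:coset} gives
\[
H(pT_t+T_J)-H(T_J)=\log|pG|-H(X_J\mid W_J,X_J+pG)\ge H(\bZ\mid\bZ+pG)-\epsilon.
\]
Apply Lemma \ref{lma:dilate} with $u=p$, $k=1$ and $j=s-2$. The left side has average at most $p(\log|\IA|+\Lambda)/\lfloor(s-2)/p\rfloor$. Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

For large characteristics we first extract a group code from the given code. Let $f(j)=\IE_jH(X_J\mid W_J)$. By \eqref{eq:mono}, $f$ is nondecreasing, and $0\le f\le\Lambda$.

\begin{lemma}\label{lma:hidden}
Let $3j\le N$ and $c=4(1+C_0m^3)$. There is a subgroup $\Gamma$ of $G$ such that
\[
\IE_jH(X_J+\Gamma\mid W_J)+H(\bZ\mid\bZ+\Gamma)\le\epsilon+c\,[f(2j)-f(j)].
\]
\end{lemma}

\begin{IEEEproof}
Put $\Delta=f(2j)-f(j)$. For a set $J$, draw $w$ from the law of $W_J$, and let $\xi_J$ have the law of $X_J$ given $W_J=w$. Expectations below are over the sets and over independent such draws. For uniformly random disjoint $j$-sets $J,K$,
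\[
\IE\,d[\xi_J;-\xi_K]=\IE\,H(X_{J\cup K}\mid W_J,W_K)-f(j)\le\Delta.
\]
Now choose $j$-sets $J,J'$ independently and uniformly, and then a $j$-set $K$ uniformly among those disjoint from both. By symmetry, each of $(J,K)$ and $(J',K)$ is a uniformly random disjoint pair. The triangle inequality gives $\IE\,d[\xi_J;\xi_{J'}]\le2\Delta$.

Fixing $J'$ and its draw suitably, we get a variable $Y$ with $\IE\,d[\xi_J;Y]\le2\Delta$. Some realization of $\xi_J$ is within $2\Delta$ of $Y$. Theorem \ref{thm:PFR} then supplies $\Gamma$ with $d[Y;\Unif(\Gamma)]\le2C_0m^3\Delta$, so that $2\,\IE\,d[\xi_J;\Unif(\Gamma)]\le c\Delta$. For any $\xi$, the definition of $d$ gives
\[
2d[\xi;\Unif(\Gamma)]=H(\xi+\Gamma)+\log|\Gamma|-H(\xi\mid\xi+\Gamma).
\]
Hence
\[
\IE_j\big[H(X_J+\Gamma\mid W_J)+\log|\Gamma|-H(X_J\mid W_J,X_J+\Gamma)\big]\le c\Delta,
\]
and Lemma \ref{lma:coset} completes the proof.
\end{IEEEproof}

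\begin{theorem}\label{thm:log}
Let $u\mid m$. Every rate achievable over the groups $\IA$ with $\gcd(|u\IA|,m)=1$ is at least $\frac{\kappa_u}{2}\log s-C$, where $C$ depends only on $\fR$.
\end{theorem}

\begin{IEEEproof}
By enlarging $C$ we may assume $N\ge j_*$. Put
\[
r^*=\max_{e\mid m,\ e>1}\frac{H(\bZ\mid\bZ+\fI_{u,e}^n)}{\log e}.
\]
Then $r^*\le\Lambda$ and $r^*/n\to\kappa_u$. Let $Q=G/\Gamma$ be any quotient, and let $r$ be the rank of $uQ$. The image of $\fI_{u,e}^n$ in $Q$ lies in $\{x\in uQ:ex=0\}$, which has at most $e^r$ elements. So $H(\bZ\mid\bZ+\fI_{u,e}^n)\le r\log e+H(\bZ\mid\bZ+\Gamma)$ for every $e$, and
\begin{align}\label{eq:rank}
r\ge r^*-H(\bZ\mid\bZ+\Gamma).
\end{align}

Start from the scale $j_0$ of Theorem \ref{thm:growth}. As long as $3mj_{i-1}\le N$, apply Lemma \ref{lma:hidden} with $j=mj_{i-1}$ to obtain $\Gamma_i$, and put
\[
Q_i=G/\Gamma_i,\qquad\gamma_i=\epsilon+c\,[f(2mj_{i-1})-f(mj_{i-1})].
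\]
Let $r_i$ be the rank of $uQ_i$, and choose a prime $q_i\mid m$ with $uQ_i/q_iuQ_i\cong\IZ_{q_i}^{r_i}$. Let $\psi_i$ be the projection of $G$ onto $Q_i/q_iuQ_i$, and set $j_i=q_ij_{i-1}$. These choices satisfy the assumptions of Theorem \ref{thm:growth}. By \eqref{eq:rank}, $r_i\ge r^*-\gamma_i$. Since $j_i\le mj_{i-1}$, \eqref{eq:mono} gives $\IE_{j_i}H(\psi_i(X_J)\mid W_J)\le\gamma_i$.

The procedure stops after $L\le\log N$ steps, with $j_L>N/(3m)$. Because $2mj_{i-1}\le mj_i$, the increments of $f$ occurring in the $\gamma_i$ add up to at most $\Lambda$. Using also $\Lambda\ge r^*$, we obtain from Theorem \ref{thm:growth}
\[
\log|\IA|\ge H(W_{[N]})\ge\frac{r^*}{2}\log\frac{N}{3m}-\frac\Lambda2\log(128j_*)-\Big(1+\frac{\log m}{2}\Big)(c\Lambda+\epsilon\log N).
\]
Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

These bounds are informative only for large $s$. The next one applies to every $s\ge2$.

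\begin{theorem}\label{thm:two}
Let $u\mid m$, and let $\tau\ge2$ be an integer. Suppose that $\{Z^{(i)}\}$ is a Markov chain on $\fR$ whose transition probabilities are all at least $1/(\tau|\fR|)$. Then every rate achievable over the groups $\IA$ with $\gcd(|u\IA|,m)=1$ is at least
\[
\Hb+\frac{\lambda_u}{4C_0\tau(1+\log m)}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:two}.
\end{IEEEproof}

\section{Comparison of Rings and Fields}

\begin{theorem}\label{thm:main}
In Problem \ref{prb} the following hold, with implied constants independent of $s$.
\begin{enumerate}
\item If $\lambda_p=0$ for some prime $p$, then $\rho_s=\rho_{s,p}=\Hb$ for every $s$.
\item If $\lambda_p>0$ for every prime $p$, then $\rho_{s,p}=\Theta(s)$ for each $p$, and
\[
\rho_s=\frac{\kappa_1}{2}\log s+O(1).
\]
\item In all cases, $\rho_s^\times=\frac{\kappa_{m_0}}{2}\log s+O(1)$.
\end{enumerate}
\end{theorem}

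\begin{IEEEproof}
1) This follows from Theorem \ref{thm:ach0} and Fano's inequality.

2) Sending every $X_t$ privately gives $\rho_{s,p}\le s\log|\fR|$, and Theorem \ref{thm:linear} gives a linear lower bound. The upper bound on $\rho_s$ is Theorem \ref{thm:ach} with $u=1$. For the lower bound, take a sequence of codes over fields. Along a subsequence, either no characteristic divides $m$, or all characteristics equal one prime $p\mid m$. In the first case apply Theorem \ref{thm:log} with $u=1$. In the second apply Theorem \ref{thm:linear}, noting that there are only finitely many such $p$.

3) The group $G/m_0G$ is a product of additive groups of prime fields, so Theorem \ref{thm:ach} with $u=m_0$ gives the upper bound. Every product of fields $\IA$ satisfies $\gcd(|m_0\IA|,m)=1$, so Theorem \ref{thm:log} gives the lower bound.
\end{IEEEproof}

\begin{remark}
In case 2), the characteristic needed for a logarithmic rate is $s^{1/2+o(1)}$. Theorem \ref{thm:linear} requires $p=\Omega(\sqrt{s/\log s})$, and Theorem \ref{thm:ach} shows that $p\ge2m\sqrt{s\ln s}$ suffices.
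\end{remark}

\begin{corollary}\label{crl:ratio}
Let $\{Z^{(i)}\}$ be an irreducible Markov chain on $\fR=\IZ_m$ with $\lambda_p>0$ for every prime $p$. Let $R_0$ be the rate achieved by linear coding over $\IZ_m$ in \cite[Theorem V.2]{HS}. Then
\[
\rho_s=\frac{R_0}{2}\log_ms+O(1).
\]
\end{corollary}

\begin{IEEEproof}
The rate $R_0$ is the maximum, over nonzero ideals $\fI$, of $\log m/\log|\fI|$ times the smaller of two terms, one of which is $\lambda(\fI)$. The nonzero ideals of $\IZ_m$ are the $\fI_{1,e}$ with $e\mid m$ and $e>1$, and $|\fI_{1,e}|=e$. So $R_0\le\kappa_1\log m$. Conversely, the image of a linear encoder into $\IZ_m^l$ has rank at most $l$. By \eqref{eq:rank} with $u=1$, reliable decoding needs $l\ge n\kappa_1-o(n)$. Hence $R_0=\kappa_1\log m$.
\end{IEEEproof}

\begin{corollary}\label{crl:positive}
Let $\{Z^{(i)}\}$ be a Markov chain on $\fR$ with positive transition probabilities. If $m$ is not prime, then $\rho_s>\Hb$ for every $s\ge2$, and $\rho_s\to\infty$. If $m$ is not squarefree, the same holds for $\rho_s^\times$.
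\end{corollary}

\begin{IEEEproof}
The chain rule and the Markov property give $\lambda_u\ge H(Z^{(2)}\mid Z^{(2)}+u\fR,Z^{(1)},Z^{(3)})$. This is positive whenever $u\fR\ne0$, that is, whenever $m\nmid u$. Now use Theorem \ref{thm:main}, and use Theorem \ref{thm:two} with $u=1$, $u=p$ or $u=m_0$, according to the cases in the proof of Theorem \ref{thm:main}.
\end{IEEEproof}

\begin{example}
Let $\fR=\IZ_4$. Let the chain stay in place with probability $0.13$, and otherwise be redrawn from $[1,1,1,42]/45$. Up to rounding, this is the chain of sums in \cite[Example V.1]{HS}. Its parity is again a Markov chain, and a direct calculation gives
\[
\Hb\approx0.442,\qquad\kappa_2=\lambda_2\approx0.187,\qquad\kappa_1=\Hb/2.
\]
For the sources \eqref{eq:sources}, linear coding over $\IZ_4$ achieves $\Hb$ for every $s$. No field or product of fields does so for any $s\ge2$. As $s$ grows, the best field needs about $0.111\log s$ bits per symbol, and the best product of fields about $0.094\log s$. Fields of characteristic $2$ need at least $0.046\,s-O(1)$.
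\end{example}

\section{Conclusions}

When the decoder works from the sum of the messages, the advantage of rings found in \cite{HS} does not depend on single-symbol presentations. For the sources \eqref{eq:sources} it persists under arbitrary block encodings and grows without bound in the number of sources, unless reduction modulo one prime already determines the sum. Its size is given, up to an additive constant, by entropy rates of the sum modulo ideals.

We have not determined the additive constants, or the exact coefficient of $s$ in a fixed characteristic. Our converses also use the uniformity in \eqref{eq:sources}. They do not settle the block version of the comparison for other sources with the same sum, such as the three binary sources of \cite[Example V.1]{HS}.

\appendices

\section{Proof of Lemma \ref{lma:hash}}\label{app:hash}

Fix $\eta>0$. Call $z\in G$ typical if, for every ideal $\fI$, the number $-\frac1n\log\Pr\{\bZ\in z+\fI^n\}$ is within $\eta$ of $\Hb-\lambda(\fI)$. By the Shannon--McMillan theorem, $\bZ$ is typical with probability tending to $1$. Comparing the conditions for $\fI$ and for the zero ideal shows that a coset of $\fI^n$ contains at most $2^{n(\lambda(\fI)+2\eta)}$ typical sequences.

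Choose the $l=\lceil\kappa n\rceil$ components of $\phi$ independently and uniformly among all homomorphisms $G\to\IZ_m$. If $v\in G$ has order $e$, each component of $\phi(v)$ is uniform on the subgroup of order $e$. So $\Pr\{\phi(v)=0\}=e^{-l}$.

The decoder looks for a unique typical sequence consistent with its data. A competitor differs from $\bZ$ by an element of $uG$ of some order $e>1$, and this element lies in $\fI_{u,e}^n$. The probability that a typical competitor has the same image as $\bZ$ is therefore at most
\[
\sum_{e\mid m,\ e>1}2^{n(\lambda(\fI_{u,e})+2\eta)}e^{-l}.
\]
This tends to $0$ when $2\eta<\kappa-\kappa_u$. Some fixed $\phi$ does at least as well as the average.

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Put $\delta=H(U\mid\bZ)$, so that
\begin{align}\label{eq:delta}
\delta\le\log|\IA|-H(\bZ)+\epsilon.
\end{align}
We show that $k_1$ is nearly additive when $\delta$ is small.

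Let $\bZ'$ be a copy of $\bZ$, let $V$ be uniform on $G$ and independent of $(\bZ,\bZ')$, and put $V'=V+\bZ'-\bZ$. Draw sources $2,\dots,s$ uniformly subject to their sum being $\bZ-V=\bZ'-V'$, and let $W_*$ be the sum of their encodings. Both $(\bZ,k_1(V)+W_*)$ and $(\bZ',k_1(V')+W_*)$ have the law of $(\bZ,U)$. Hence
\begin{align}\label{eq:onestep}
H(k_1(V')-k_1(V)\mid\bZ,\bZ')\le2\delta.
\end{align}

Next we couple $\tau$ copies $\bZ_1,\dots,\bZ_\tau$ of $\bZ$ so that their sum is uniform on $G$. Each row of the transition matrix, and also the invariant distribution, is a mixture of the uniform law, with weight $1/\tau$, and a residual law. At each time choose one copy uniformly at random. Draw its next symbol uniformly, and independently draw those of the other copies from their residual laws. Each copy has the correct law, and each symbol of the sum is uniform given the past.

Let $\bZ_1',\dots,\bZ_\tau'$ be further independent copies, and let $V_0$ be uniform and independent of all the copies. Put $V_i=V_{i-1}+\bZ_i'-\bZ_i$. Then $V_0$ and $V_\tau$ are independent and uniform. By \eqref{eq:onestep}, the entropy of $k_1(V_\tau)-k_1(V_0)$ given all the copies is at most $2\tau\delta$. Its conditional law depends on the copies only through $V_\tau-V_0$. Thus $T=(W,X)=(k_1(X_1),X_1)$ satisfies
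\begin{align}\label{eq:near}
d[T;T]=H(k_1(V_\tau)-k_1(V_0)\mid V_\tau-V_0)\le2\tau\delta.
\end{align}

By assumption $\IA=\IA_0\times\IA_1$, with $u\IA_0=0$ and $\gcd(|\IA_1|,m)=1$. Write $W=(W^0,W^1)$ accordingly, and let $T'=(W',X')$ be an independent copy of $T$. Since $W$ is a function of $X$,
\begin{align*}
H(T-mT')&=\Lambda+H(W^1),\\
H(T-uT')&\ge H(W^0,X-uX')=\Lambda+H(W^0\mid X+uG).
\end{align*}
As $H(T)=\Lambda$, the second part of Theorem \ref{thm:PFR} and \eqref{eq:near} give
\[
H(W\mid X+uG)\le4C_0\tau(1+\log m)\,\delta.
\]
Finally, $(X_2,\dots,X_s)$ is independent of $\bZ$. Together with $\bZ+uG$ it determines $X+uG$, and together with $W$ it determines $U$. Therefore
\[
H(\bZ\mid\bZ+uG)\le\epsilon+H(W\mid X+uG).
\]
Combine the last two inequalities with \eqref{eq:delta}, divide by $n$, and let $n\to\infty$.

\end{document}
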